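# Near-Optimal Stochastic Sensor Scheduling for Output Estimation and Control of Passive Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor scheduling is considered for linear passive networks with known initial state, in which each sensor measures the output conjugate to one white-noise disturbance. The subsystems may have any order, may be coupled, and may join or leave. We trigger the sensors by Poisson counters whose rates are computed online from one Riccati equation. On every horizon, the total mean-square output error is at most 7/3 times the optimal error for the same expected number of packets, plus the integrated variance of the measurement noise. The optimum is taken over schedules that know all future changes of the network and send noiseless linear combinations of the entire state, but are not triggered by unsent signal values. No choice of Poisson rates guarantees a factor below 2, and without passivity no finite factor is possible. The proof rests on an inequality that limits how well a passive operator can be approximated by a causal operator of given rank. We also obtain constant-factor guarantees for minimum-variance output feedback in these networks.

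## 1 Introduction

### 1.1 Motivation

When many sensors share a communication medium, someone must decide which of them transmits and when. A timetable is hard to optimize, and it has to be rebuilt whenever a subsystem joins, leaves, or changes its neighbors. Farokhi and Johansson [1] proposed to trigger the sensors by the jumps of a continuous-time Markov chain instead. Such a scheduler absorbs changes in the network by adjusting a few rates.

The rates in [1] minimize a cost on the Markov chain itself, and the estimation and control errors are bounded from above afterwards. This leaves open how much is lost relative to the best schedule. Ad-hoc operation and coupled subsystems are examined there by simulation, and output feedback for subsystems of arbitrary order is left for future work. We show that for passive networks, with performance measured at the outputs, the loss is a small universal factor in all three situations.

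### 1.2 Related Studies

Optimal sensor scheduling goes back to [2]. Periodic schedules approximate the infinite-horizon optimum [3], but finding them is a combinatorial problem. A convex formulation is exact for decoupled systems with continuous observations and arbitrarily fast switching [4], a model that does not count packets. The mean-square error is not supermodular in general [5], and guarantees based on approximate supermodularity depend on the system matrices [6].

For stochastic schedules, the expected error covariance is bounded by a modified Riccati equation [7, 8]. The version for Poisson sampling with time-varying rates is given in [9], and a lower bound for given rates is added in [10]. Our Lemma 3.1 is a variant of these upper bounds. They do not compare Poisson sampling with the best schedule.

The closest comparisons of that kind concern the age of information. Independent random scheduling is within a factor 2 of the optimal weighted age [11, 12], which is the estimation error for independent Wiener processes. Ramakanth, Tripathi, and Modiano [13] treat correlated Wiener processes. Their factor depends on the ratios of marginal to conditional noise variances, and their model has no dynamic coupling or hidden states.

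Sampling in proportion to a residual variance is a familiar idea in matrix approximation [14]. Counting online samples by a log-determinant appears in [15]. We use the continuous-time form of that count, which is due to Duncan [16].

### 1.3 Main Contributions

We study passive networks that start at a known state, with sensors collocated with the disturbances. The cost is the sum of the mean-square errors of the measured outputs. The main result, Theorem 3.2, states that an explicit online Poisson scheduler satisfies

$$
\text{error}\;\le\;\tfrac73\,(\text{optimal error with as many packets})+\text{integrated sensor noise variance}.
$$

The factor does not depend on the horizon, the number or order of the subsystems, the coupling, the damping, or the pattern of arrivals and departures. The optimum includes every timetable and every schedule that adapts to received data. It excludes event-triggered schemes such as [17], in which the timing of a packet carries information.

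The new ingredient is the lower bound on the optimum. A schedule with $n$ packets approximates the input–output operator $G$ of the network by a causal operator $F$ of rank at most $n$. For passive $G$, Theorem 2.4 gives

$$
\log\det(I+G^*G)\le \tfrac76\|G-F\|^2+\tfrac12\operatorname{rank}F .
$$

After scaling, the left-hand side determines both the error and the packet count of the Poisson scheduler.

For lossless networks with noiseless sensors, each sensor can choose its rate locally, and the factor tends to the best possible value 2 as the number of packets grows. For closed-loop output variance, with a central controller and no penalty on control effort, we obtain any factor above $7/3$ online. If the actuators are scheduled too, we obtain $14/3$, provided that the model is known in advance. Sensor noise again adds a term to both bounds.

### 1.4 Paper Outline

Section 2 defines the scheduler and proves the lower bound. Sections 3 and 4 treat estimation and control. Section 5 gives examples that show the scope and the limits of the results, and Section 6 concludes.

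### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm. Symmetric matrices are ordered by $\preceq$, and logarithms are natural. A Hilbert–Schmidt operator on $L^2([0,T];\mathbb R^L)$ is called *causal* if its kernel $K(t,s)$ vanishes for $s>t$.

## 2 Stochastic Sensor Scheduling

### 2.1 Sensor Scheduling Using Poisson Counters

The network has state $z(t)\in\mathbb R^d$ and $L$ scalar outputs, and obeys

$$
\mathrm dz=A(t)z\,\mathrm dt+H(t)\,\mathrm dw,\qquad y=H(t)^\top z,\qquad z(0)=0. \tag{1}
$$

Here $w$ is a standard Wiener process in $\mathbb R^L$. The matrices $A$ and $H=[h_1\ \cdots\ h_L]$ are deterministic and piecewise continuous. A sample of sensor $\ell$ at time $t$ equals $y_\ell(t)$ plus independent zero-mean noise with piecewise continuous variance $\eta_\ell(t)^2\ge0$. As in [1], transmission is instantaneous. The following assumption is in force except in Subsection 5.4.

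**Assumption 2.1** $A(t)+A(t)^\top\preceq0$ for all $t$.

This is passivity with stored energy $|z|^2/2$. Every strictly proper positive-real transfer matrix has such a realization [18]. The class is closed under couplings $A\mapsto A-HK(t)H^\top$ with $K+K^\top\succeq0$, for instance through the Laplacian of a changing undirected graph. It contains the scalar water tanks of [1], and also the ring of coupled subsystems in [1] when driven by white noise. An inactive subsystem is decoupled from the others and has $h_\ell(t)=0$ and $\eta_\ell(t)=0$.

Fix a design parameter $r>0$, and solve

$$
\dot X=AX+XA^\top+HH^\top-\frac1rXHH^\top X \tag{2}
$$

with $X(0)=0$, unless stated otherwise. Sensor $\ell$ transmits at the jumps of an independent Poisson counter with rate

$$
\lambda_\ell(t)=\frac{s_\ell(t)}r,\qquad s_\ell=h_\ell^\top Xh_\ell+\eta_\ell^2 . \tag{3}
$$

This is the chain of [1] with immediate return to the idle state and a different choice of rates. The rates at time $t$ use the model only up to time $t$. Define

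$$
\Gamma_T(r)=\int_0^T\operatorname{trace}(H^\top XH)\,\mathrm dt,\qquad Z_T=\int_0^T\sum_{\ell=1}^L\eta_\ell^2\,\mathrm dt .
$$

The expected number of packets in $[0,T]$ is

$$
n_T(r)=\frac{\Gamma_T(r)+Z_T}{r}. \tag{4}
$$

Let $G$ be the causal operator that maps $u$ to $H^\top x$, where $\dot x=Ax+Hu$ and $x(0)=0$. Then $y(t)=\int_0^tG(t,s)\,\mathrm dw(s)$, and

$$
2\langle u,Gu\rangle=|x(T)|^2-\int_0^Tx^\top(A+A^\top)x\,\mathrm dt\ \ge0. \tag{5}
$$

**Lemma 2.2** *We have $0\preceq X(t)\preceq\sqrt r\,I$ and $\Gamma_T(r)=r\log\det(I+G^*G/r)$.*

**Proof:** The matrix $X$ is the Kalman–Bucy error covariance for the observation $y\,\mathrm dt+\sqrt r\,\mathrm db$, where $b$ is an independent standard Wiener process. In particular, $X\succeq0$. With $Q=HH^\top$, the matrix $\Delta=\sqrt rI-X$ satisfies

$$
\dot\Delta=(A-Q/\sqrt r)\Delta+\Delta(A-Q/\sqrt r)^\top+\big[\Delta Q\Delta/r-\sqrt r(A+A^\top)\big].
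$$

The bracket and $\Delta(0)$ are positive semidefinite, so $\Delta(t)\succeq0$.

By Duncan's theorem [16], the mutual information between $y$ and the observation on $[0,T]$ is $\Gamma_T(r)/(2r)$. The covariance operator of $y$ is $GG^*$, so by the Karhunen–Loève expansion the same information equals $\frac12\log\det(I+GG^*/r)$. ∎

### 2.2 Optimal Sensor Scheduling

A *schedule* consists of times $t_1\le t_2\le\cdots$ and vectors $a_k\in\mathbb R^d$. Packet $k$ delivers $a_k^\top z(t_k)$ without noise. The pair $(t_k,a_k)$ may depend on the entire past and future of $A$ and $H$, on a random seed independent of $w$, and on the values of earlier packets. Sampling the actual sensors is the special case $a_k=h_\ell(t_k)$, and measurement noise can be included in the seed. Let

$$
D_T^*(n)=\inf\ \mathbb E\int_0^T|y(t)-\hat y(t)|^2\,\mathrm dt .
$$

The infimum is over all schedules with at most $n$ packets in $[0,T]$ in expectation, and all estimates $\hat y(t)$ based on the seed and the packets received by time $t$.

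To bound $D_T^*$ from below, we first prove a matrix inequality.

**Lemma 2.3** *Let $G$ and $E$ be real square matrices with $G+G^\top\succeq0$ and $\operatorname{rank}(G-E)\le n$. Let $\kappa=7/6$, and suppose that $I+\kappa E$ is invertible. Then*

$$
\log\det(I+G^\top G)\le\kappa\|E\|^2+\frac n2+2\log|\det(I+G)|-\frac2\kappa\log|\det(I+\kappa E)|. \tag{6}
$$

**Proof:** Let the columns of $U$ be an orthonormal basis of $\ker(G-E)$. Complete them to an orthonormal basis by $u_1,\dots,u_q$, where $q\le n$. Put

$$
B=G+G^\top,\qquad W=I+G^\top G,\qquad S=U^\top G^\top GU .
$$

Since $EU=GU$, we have

$$
\|E\|^2=\operatorname{trace}S+\sum_{k=1}^q|Eu_k|^2 . \tag{7}
$$

Apply the Fischer and Hadamard determinant inequalities [19, Section 7.8] to $(I+\kappa E)^\top(I+\kappa E)$ in this basis. Using $EU=GU$ again,

$$
2\log|\det(I+\kappa E)|\le\log\det(I+\kappa^2S+\kappa U^\top BU)+\sum_{k=1}^q2\log(1+\kappa|Eu_k|). \tag{8}
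$$

The first term on the right equals

$$
\log\det(I+\kappa^2S)+\log\det\big(I+\kappa B^{1/2}U(I+\kappa^2S)^{-1}U^\top B^{1/2}\big).
$$

As $\kappa\ge1$ and $I+S=U^\top WU$,

$$
U(I+\kappa^2S)^{-1}U^\top\preceq U(U^\top WU)^{-1}U^\top\preceq W^{-1}.
$$

The last step holds because $W^{1/2}U(U^\top WU)^{-1}U^\top W^{1/2}$ is an orthogonal projection. For $x\ge0$ we have $\log(1+x)\le x$ and $\log(1+\kappa x)\le\kappa\log(1+x)$. Hence the first term on the right of (8) is at most

$$
\kappa^2\operatorname{trace}S+\kappa\log\det(I+B^{1/2}W^{-1}B^{1/2})
=\kappa^2\operatorname{trace}S+\kappa\big(2\log|\det(I+G)|-\log\det W\big),
$$

where we used $W+B=(I+G)^\top(I+G)$.

For the remaining terms, the function $2\log(1+x)-x^2$ is maximized over $x\ge0$ at $x=(\sqrt5-1)/2$. Its maximum is $0.5804\ldots<7/12=\kappa/2$. The sum in (8) is therefore at most $\kappa^2\sum_k|Eu_k|^2+\kappa n/2$. Add the two bounds, use (7), and divide by $\kappa$. ∎

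For causal operators, the last two terms of (6) cancel.

**Theorem 2.4** *Let $G$ and $F$ be causal Hilbert–Schmidt operators. Assume that $\langle u,Gu\rangle\ge0$ for all $u$ and that $F$ has finite rank. Then*

$$
\log\det(I+G^*G)\le\frac76\|G-F\|^2+\frac12\operatorname{rank}F. \tag{9}
$$

**Proof:** We use two classical facts. A causal Hilbert–Schmidt operator has no nonzero eigenvalue [20, Chapter 1]. The regularized determinant $\det_2(I+K)=\prod_i(1+\mu_i)e^{-\mu_i}$, where $\mu_i$ are the eigenvalues of $K$, is continuous in the Hilbert–Schmidt norm [21, Chapter 9].

Fix an orthonormal basis, and let $K_m$ be the compression of $K$ to the first $m$ basis vectors. Then $\|K_m-K\|\to0$. For causal $K$, the two facts give $\det_2(I+K_m)\to1$, so

$$
\log|\det(I+K_m)|=\operatorname{trace}K_m+o(1). \tag{10}
$$

Let $E=G-F$, which is causal. For large $m$, Lemma 2.3 applies to $G_m$ and $E_m$ with $n=\operatorname{rank}F$. By (10), applied to $G$ and to $\kappa E$, the last two terms of (6) sum to

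$$
2\operatorname{trace}G_m-2\operatorname{trace}E_m+o(1)=2\operatorname{trace}F_m+o(1).
$$

Since $F$ has finite rank and no nonzero eigenvalue, $\operatorname{trace}F_m\to\operatorname{trace}F=0$. Finally, $\|E_m\|\to\|E\|$, and $G_m^*G_m\to G^*G$ in trace norm. Letting $m\to\infty$ in (6) gives (9). ∎

**Corollary 2.5** *For all $T,r>0$ and $n\ge0$,*

$$
\Gamma_T(r)\le\frac76D_T^*(n)+\frac{rn}2. \tag{11}
$$

**Proof:** Consider first a deterministic schedule with $q$ packets in $[0,T]$. Packet $k$ is the Wiener integral of a function supported in $[0,t_k]$. Apply the Gram–Schmidt procedure in the order of transmission, and discard zero vectors. This gives orthonormal functions $u_k$, with $u_k$ still supported in $[0,t_k]$. The conditional mean of $y(t)$ is $\int_0^TF(t,s)\,\mathrm dw(s)$, where

$$
F(t,s)=\sum_k\mathbf 1_{\{t\ge t_k\}}\,(Gu_k)(t)\,u_k(s)^\top .
$$

The operator $F$ is causal and has rank at most $q$. By the Itô isometry, the integrated conditional variance of $y$ is $\|G-F\|^2$. By (5), Theorem 2.4 applies to $G/\sqrt r$ and $F/\sqrt r$. Together with Lemma 2.2, it gives

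$$
\Gamma_T(r)\le\tfrac76\|G-F\|^2+rq/2. \tag{12}
$$

In a general schedule, $(t_k,a_k)$ is determined by the seed and the earlier packets, so it reveals nothing further about $w$. By induction on $k$, the conditional law of the state is Gaussian, with the covariance that it would have if the realized sequence $(t_k,a_k)$ had been fixed in advance. Thus the least error is $\mathbb E\|G-F\|^2$, where $F$ is now random, and (12) holds for each realization. Take expectations and then the infimum. ∎

### 2.3 Average Sampling Frequencies

The parameter $r$ sets the communication load. If $G\ne0$, then (4) and Lemma 2.2 show that $n_T(r)$ decreases continuously from $\infty$ to $0$. The stationary counterpart is as follows.

**Lemma 2.6** *Let $A$, $H\neq0$, and $\eta_\ell$ be constant. Then $X(t)$ converges to an equilibrium $X_\infty$ of (2). As $r$ varies, the total frequency*

$$
f(r)=\frac1r\Big(\operatorname{trace}(H^\top X_\infty H)+\sum_\ell\eta_\ell^2\Big)
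$$

*takes every value in $(0,\infty)$.*

**Proof:** The solution of a time-invariant Riccati equation (2) started at zero is nondecreasing. It is bounded by Lemma 2.2, so it converges. The function $\gamma(r)=\operatorname{trace}(H^\top X_\infty H)$ is the finite limit of the concave functions $\Gamma_T(r)/T$, and is therefore continuous. Since $\gamma(r)\le\sqrt r\|H\|^2$, we have $f(r)\to0$ as $r\to\infty$.

Taking the trace of (2) at equilibrium and using $X_\infty\preceq\sqrt rI$ gives

$$
\gamma(r)/\sqrt r\ \ge\ \|X_\infty H\|^2/r=\|H\|^2+2\operatorname{trace}(AX_\infty)=\|H\|^2-O(\sqrt r).
$$

Hence $f(r)\to\infty$ as $r\to0$. ∎

## 3 Applications to Networked Estimation

### 3.1 Estimator

The estimator starts at $\hat z(0)=0$ and follows $\dot{\hat z}=A\hat z$ between packets. When sensor $\ell$ transmits, it applies the correction

$$
\hat z^+=\hat z+k_\ell\nu,\qquad k_\ell=Xh_\ell/s_\ell, \tag{13}
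$$

where $\nu$ is the received value minus $h_\ell^\top\hat z$. If $s_\ell=0$, then $Xh_\ell=0$ and $\lambda_\ell=0$, and we set $k_\ell=0$. Put $\hat y=H^\top\hat z$ and $e=z-\hat z$. For decoupled subsystems, $X$ is block diagonal, so the scheduler and the estimator split into local ones.

**Lemma 3.1** *Let $X\succeq0$ be any solution of (2), and use it in (3) and (13). Then $\mathbb E\{e(t)e(t)^\top\}\preceq X(t)$, with equality if $X(0)=0$.*

**Proof:** The coefficients $\lambda_\ell k_\ell=Xh_\ell/r$ and $\lambda_\ell k_\ell k_\ell^\top\preceq X/r$ are locally bounded. Hence $\Sigma=\mathbb E\{ee^\top\}$ is finite, and Itô's rule gives

$$
\dot\Sigma=A\Sigma+\Sigma A^\top+HH^\top+\sum_\ell\lambda_\ell\Big[(h_\ell^\top\Sigma h_\ell+\eta_\ell^2)k_\ell k_\ell^\top-k_\ell h_\ell^\top\Sigma-\Sigma h_\ell k_\ell^\top\Big].
$$

At $\Sigma=X$, term $\ell$ of the sum equals $-Xh_\ell h_\ell^\top X/r$. Thus $X$ solves this linear equation, and an independent zero-mean initial error with covariance $X(0)$ would give $\Sigma=X$. The responses to that initial error and to the noises are uncorrelated. Removing the former can only decrease $\Sigma$. ∎

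The Kalman filter is the best linear estimator for each realization of the sampling times. The upper bounds of this section therefore hold for it too.

### 3.2 Performance Analysis: Ad-hoc Networks

We can now state the main result.

**Theorem 3.2** *Let the network (1) satisfy Assumption 2.1, and fix $r>0$. For every $T>0$, the online scheduler (3) and the estimator (13) satisfy*

$$
\mathbb E\int_0^T|y-\hat y|^2\,\mathrm dt=\Gamma_T(r)\le\frac73\,D_T^*\big(n_T(r)\big)+Z_T,
$$

*where $n_T(r)$ is the expected number of packets that they use. In particular, with noiseless sensors their error is at most $7/3$ times the optimum.*

**Proof:** The equality follows from Lemma 3.1. Substituting (4) into (11) gives

$$
\Gamma_T(r)\le\tfrac76D_T^*\big(n_T(r)\big)+\tfrac12\big(\Gamma_T(r)+Z_T\big).
$$

Rearranging proves the claim. ∎

### 3.3 Performance Analysis: Time-Invariant Networks

For a fixed network, constant rates suffice.

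**Corollary 3.3** *Let $A$, $H\ne0$, and $\eta_\ell$ be constant, and let Assumption 2.1 hold. For every $f>0$, there are constant Poisson rates with sum $f$ and constant estimator gains such that*

$$
\sup_{t\ge0}\mathbb E|y(t)-\hat y(t)|^2\le\frac73\bar D+\sum_\ell\eta_\ell^2 .
$$

*Here $\bar D$ is the lower limit of the time-averaged error of any schedule and estimator whose expected packet count on $[0,T]$ is at most $fT+o(T)$.*

**Proof:** Choose $r$ with $f(r)=f$ by Lemma 2.6, and use $X_\infty$ in (3) and (13). By Lemma 3.1, the error never exceeds $\gamma=\operatorname{trace}(H^\top X_\infty H)$. Dividing (11) by $T$ and taking the lower limit gives $\gamma\le\frac76\bar D+\frac12rf$. It remains to insert $rf=\gamma+\sum_\ell\eta_\ell^2$. ∎

### 3.4 Performance Analysis: Lossless Networks

Without dissipation, a sensor can choose its rate knowing nothing about the rest of the network.

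**Theorem 3.4** *Assume that $A+A^\top=0$, that $\eta_\ell=0$, and that $\tau=\int_0^T\|H\|^2\mathrm dt>0$. Use the rates $\lambda_\ell=|h_\ell|^2/\sqrt r$, whose expected packet count is $n=\tau/\sqrt r$, and the gains $k_\ell=h_\ell/|h_\ell|^2$. Then*

$$
\mathbb E\int_0^T|y-\hat y|^2\,\mathrm dt\le\frac{\tau^2}n\le2\Big(1+\frac dn\Big)D_T^*(n).
$$

**Proof:** The matrix $X=\sqrt rI$ solves (2), so the first inequality follows from Lemma 3.1.

By (5), $G+G^*=O^*O$, where $Ou=x(T)$. The operator $O^*O$ has rank at most $d$. Its trace is $\tau$, because the transition matrices of $A$ are orthogonal.

Take a realization of a schedule with $q$ packets. Let $F$ be as in the proof of Corollary 2.5, and put $E=G-F$. The finite-rank operator $E+E^*$ has trace $\tau$, and its quadratic form vanishes on $\ker O\cap\ker F$. It therefore has at most $d+q$ positive eigenvalues, and their sum is at least $\tau$. The integral kernels of $E$ and $E^*$ are supported on opposite sides of the diagonal, so

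$$
\|E\|^2=\frac12\|E+E^*\|^2\ge\frac{\tau^2}{2(d+q)} .
$$

Jensen's inequality now gives $D_T^*(n)\ge\tau^2/(2(d+n))$. ∎

## 4 Applications to Networked Control

### 4.1 System Model and Controller

Let a controller add to (1) an arbitrary input, possibly impulsive, that is determined by the seed and the packets received so far. Let $C_T^*(n)$ be the infimum of $\mathbb E\int_0^T|y|^2\mathrm dt$ over all such controllers and all schedules with at most $n$ packets in expectation.

By linearity, the controlled state is the uncontrolled state plus a term known to the controller. The packets thus carry the same information as in Section 2, and minus the known part of $y$ is an estimate of the uncontrolled output. Hence

$$
C_T^*(n)\ge D_T^*(n). \tag{14}
$$

The two controllers below act only through the columns of $H$. In both cases the sensors follow (3), and the estimator (13) also applies the control input to its own model. The error $e$ is then unchanged and has covariance $X$.

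### 4.2 Performance Analysis: Proportional Controllers

Suppose first that only the sensors use the shared medium, as in [1]. Add the input $Hv\,\mathrm dt$ to (1), where $v=-g\hat y$ and $g>0$. This controller is online.

**Theorem 4.1** *Under Assumption 2.1, for every $T>0$,*

$$
\mathbb E\int_0^T|y|^2\,\mathrm dt\le\Big(1+\frac1{2g\sqrt r}\Big)\Big(\frac73C_T^*\big(n_T(r)\big)+Z_T\Big).
$$

**Proof:** Let $\Xi=\mathbb E\{\hat ze^\top\}$. The expected change of $\hat ze^\top$ at a packet from sensor $\ell$ is

$$
-\Xi h_\ell k_\ell^\top+k_\ell(h_\ell^\top X-s_\ell k_\ell^\top)=-\Xi h_\ell k_\ell^\top .
$$

Thus $\Xi$ solves a homogeneous linear equation with $\Xi(0)=0$, and so $\Xi=0$. Consequently,

$$
\mathbb E|y|^2=\mathbb E|\hat y|^2+\operatorname{trace}(H^\top XH).
$$

Using $\Xi=0$, Assumption 2.1, and $X\preceq\sqrt rI$, we also have

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E|\hat z|^2\le-2g\,\mathbb E|\hat y|^2+\sum_\ell\lambda_\ell s_\ell|k_\ell|^2\le-2g\,\mathbb E|\hat y|^2+\frac{\operatorname{trace}(H^\top XH)}{\sqrt r}.
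$$

Integration gives $\mathbb E\int_0^T|\hat y|^2\mathrm dt\le\Gamma_T(r)/(2g\sqrt r)$. Apply Theorem 3.2 and (14). ∎

### 4.3 Performance Analysis: Impulsive Controllers

Now let the actuators be scheduled as well, and assume that the model is known on $[0,T]$. Solve

$$
-\dot Y=A^\top Y+YA+HH^\top-\frac1rYHH^\top Y,\qquad Y(T)=0 .
$$

Actuator $\ell$ is triggered by an independent Poisson counter with rate $\mu_\ell=h_\ell^\top Yh_\ell/r$. It then applies the impulse

$$
z^+=z+h_\ell v_\ell,\qquad v_\ell=-\frac{h_\ell^\top Y\hat z}{h_\ell^\top Yh_\ell}.
$$

**Theorem 4.2** *Under Assumption 2.1, this controller uses, in expectation, $n_T(r)$ sensor packets and at most $n_T(r)$ scalar impulses. It achieves*

$$
\mathbb E\int_0^T|y|^2\,\mathrm dt\le\frac{14}3C_T^*\big(n_T(r)\big)+2Z_T .
$$

**Proof:** The matrix $Y(T-t)$ solves (2) for the passive network $(A(T-t)^\top,H(T-t))$. The operator of that network is $G^*$, up to time reversal. Lemma 2.2 therefore gives $0\preceq Y\preceq\sqrt rI$ and

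$$
\int_0^T\operatorname{trace}(H^\top YH)\,\mathrm dt=\Gamma_T(r).
$$

The expected number of impulses is thus $\Gamma_T(r)/r\le n_T(r)$.

Second moments are finite because $\mu_\ell v_\ell^2\le\hat z^\top Y\hat z/r$. An impulse at actuator $\ell$ changes $z^\top Yz$ by

$$
\frac{(h_\ell^\top Ye)^2-(h_\ell^\top Yz)^2}{h_\ell^\top Yh_\ell}.
$$

Itô's rule then yields

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\{z^\top Yz\}=-\mathbb E|y|^2+\operatorname{trace}(H^\top YH)+\frac1r\operatorname{trace}(H^\top YXYH).
$$

Since $YXY\preceq\sqrt r\,Y^2\preceq rY$, and $z^\top Yz$ vanishes at both $0$ and $T$, the cost is at most $2\Gamma_T(r)$. Apply Theorem 3.2 and (14). ∎

## 5 Examples

All sensors in this section are noiseless.

### 5.1 Estimation: Power Networks

Consider the linearized swing equations

$$
M\ddot\theta+R\dot\theta+K\theta=\dot w,\qquad y=\dot\theta,
$$

with constant inertias $M=\operatorname{diag}(m_\ell)\succ0$, damping $R\succeq0$, and network Laplacian $K\succeq0$. In the coordinates $z=(M^{1/2}\dot\theta,K^{1/2}\theta)$, this is (1) with $|h_\ell|^2=1/m_\ell$. Corollary 3.3 applies to every such network.

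If $R=0$, Theorem 3.4 says to sample each generator at a rate inversely proportional to its inertia. At total frequency $f$, the error is then at most $(\sum_\ell1/m_\ell)^2/f$. Whatever the topology, no schedule achieves less than half of this value in the long run.

### 5.2 Estimation: A Wiener Process

The factor $7/3$ cannot be replaced by a number below 2, even with other Poisson rates.

**Theorem 5.1** *Let $y=w$ be scalar, and let $n$ be a positive integer. Every Poisson scheduler with a deterministic rate function and $n$ expected samples in $[0,T]$ has error at least $T^2/(n+2)$. Equally spaced samples achieve $T^2/(2n+2)$.*

**Proof:** The conditional variance is the time since the last sample, or since time zero. Dividing $[0,T]$ into $n+1$ equal intervals gives the second claim.

Let $\Lambda$ be the integrated rate, and let $\mu$ be the image of Lebesgue measure on $[0,T]$ under $\Lambda$. The Poisson error is

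$$
\iint_{s<t}e^{-(\Lambda(t)-\Lambda(s))}\,\mathrm ds\,\mathrm dt=\tfrac12[\mu,\mu],
$$

where $[\mu,\nu]=\iint e^{-|x-x'|}\mu(\mathrm dx)\nu(\mathrm dx')$ is a positive semidefinite form. For $\nu=\frac12(\delta_0+\delta_n+\mathrm{Leb}_{[0,n]})$, we have $\int e^{-|x-x'|}\nu(\mathrm dx')=1$ on $[0,n]$. Hence $[\mu,\nu]=T$ and $[\nu,\nu]=1+n/2$. The Cauchy–Schwarz inequality gives the first claim. ∎

### 5.3 Estimation: An Oscillator

The rates in Theorem 3.4 do not depend on $A$. No deterministic timetable, periodic or not, is robust in this way.

**Theorem 5.2** *Consider the lossless system $y(t)=\int_0^t\cos\omega(t-s)\,\mathrm dw(s)$, with $\omega$ known to the estimator. Poisson sampling at rate $n/T$ has error at most $T^2/n$ for every $\omega$. For any fixed finite set of instants at which $y$ is sampled, the supremum over $\omega$ of the least error is at least $T^2/8$.*

**Proof:** The first claim is Theorem 3.4 with $\tau=T$. For the second, we may take the instants $t_k$ distinct and positive. Write $y(t)=\alpha(t)\cos\omega t+\beta(t)\sin\omega t$, where $\alpha(t)+\mathrm i\beta(t)=\int_0^te^{\mathrm i\omega s}\mathrm dw(s)$.

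By Dirichlet's approximation theorem, we can let $\omega\to\infty$ with $e^{\mathrm i\omega t_k}\to1$ for all $k$. The covariance function of $(\alpha,\beta)$ converges uniformly to that of two independent Wiener processes with intensity $1/2$. In the limit the samples are $\alpha(t_k)$, and their covariance is nonsingular. The conditional variance of $y(t)$ is therefore at least $(t/2)\sin^2\omega t-o(1)$, uniformly in $t$. The integral of this bound tends to $T^2/8$. ∎

### 5.4 Estimation: Non-Passive Subsystems

No analogue of Theorem 3.2 holds for all linear systems.

**Theorem 5.3** *Let $y(t)=\int_0^tg(t-s)\,\mathrm dw(s)$, with $g(u)=u^{p-1}/(p-1)!$ and $p\ge2$. Sampling at the integers gives error at most 2 at every time. For Poisson schedulers with deterministic rate functions and $T$ expected samples in $[0,T]$, the time-averaged error has lower limit at least $\binom{2p-2}{p-1}$ as $T\to\infty$.*

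**Proof:** Set $y=0$ at negative times, and extrapolate from the last $p$ integer samples by a polynomial of degree $p-1$. By the divided-difference formula, the error is $c\int B(s)\,\mathrm dw(s)$. Here $|c|\le1$, and $B$ is the B-spline of unit integral whose knots are $t$ and those integers. Its support has length at least $p-1$, so $0\le B\le p/(p-1)\le2$ [22]. The variance is at most $\int B^2\le2$.

Under Poisson sampling with integrated rate $\Lambda$, the disturbance after the last sample is independent of the data. The total error is therefore at least

$$
\int_0^Tg(u)^2\int_u^Te^{-(\Lambda(t)-\Lambda(t-u))}\,\mathrm dt\,\mathrm du\ \ge\ \int_0^Tg(u)^2(T-u)\,e^{-uT/(T-u)}\,\mathrm du .
$$

Here we used Jensen's inequality and $\int_u^T(\Lambda(t)-\Lambda(t-u))\,\mathrm dt\le uT$. Divide by $T$ and apply Fatou's lemma. The resulting bound is $\int_0^\infty g(u)^2e^{-u}\mathrm du=\binom{2p-2}{p-1}$. ∎

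## 6 Conclusions

For passive networks with collocated sensors, online Poisson scheduling estimates the outputs within a factor $7/3$ of the best schedule that is not event-triggered, up to an additive term for sensor noise. Constant factors also hold for minimum-variance control. The best factor that Poisson scheduling can guarantee for this estimation problem lies between 2 and $7/3$, and its exact value remains open. Other directions are estimators that are decentralized even when the subsystems are coupled, and an online rule for scheduling the actuators.
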